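# The Worst-Case Approximation Ratio of the MPEC Exact Penalty Method for Sparsity Constrained Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Ghanem minimize a convex function under the constraint $\|x\|_0\le k$ by alternating minimization of a biconvex penalty function whose parameter is repeatedly doubled. Their theory concerns KKT points, while their experiments suggest better solutions than those of Iterative Hard Thresholding (IHT). In this paper we determine how good these solutions are in the worst case. We consider smooth strongly convex objectives with condition number at most $\kappa$, and run the method without proximal terms from a vanishing initial penalty. Its output is compared with the best $s$-sparse vector, and both values are measured above the unconstrained minimum. For all $1\le s\le k$ and $\kappa\ge5$, the worst-case ratio is
$$1+\Theta\!\left(\frac{\kappa^2s}{k+\kappa}\right).$$
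Thus the method has a global guarantee even at $k=s$. On the other hand, no sparsity budget gives ratio one, which IHT attains with $k=O(\kappa^2s)$. The lower bound persists for arbitrarily slow penalty schedules. When $k$ is at least a large constant times $\kappa^2s$, the upper bound extends to underdetermined least squares with the restricted condition number.

**Keywords:** Sparsity Constrained Optimization, Exact Penalty Method, MPEC, Approximation Ratio, Lower Bounds

## 1. Introduction

This paper studies the problem
$$\min_{x\in\mathbb R^n}\ f(x),\quad \text{s.t. }\ \|x\|_0\le k, \tag{1}$$
where $f$ is convex and $1\le k<n$. Yuan and Ghanem (2016) rewrite Eq (1) as a Mathematical Program with Equilibrium Constraints (MPEC) and penalize its complementarity constraint. This gives
$$\mathcal J_\rho(x,u)\triangleq f(x)+\rho\,(\|x\|_1-\langle u,x\rangle),\qquad u\in\mathcal U\triangleq\{u:\ \|u\|_\infty\le1,\ \|u\|_1\le k\}.$$
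Their exact penalty method, MPEC-EPM, alternates between $x$ and $u$ while $\rho$ grows.

Reaching a KKT point says nothing about the objective value. For instance, let $f(x)=\frac12\|x-(1,\zeta)\|^2$, $k=1$ and $\rho>1$. Then $x=(0,\zeta)$, $u=(0,1)$ is a local minimizer of $\mathcal J_\rho$, however small $\zeta>0$ is. Any guarantee must therefore come from the path that the method follows.

We measure an output $\hat x$ by the ratio
$$\frac{f(\hat x)-\min f}{\min_{\|x\|_0\le s}f(x)-\min f},\qquad 1\le s\le k. \tag{2}$$
Suppose that $f$ is $\mu$-strongly convex and $L$-smooth with $L/\mu\le\kappa$, and that the denominator is positive. Run MPEC-EPM without proximal terms (Algorithm 1 below), and take the upper limit of the final ratio as the initial penalty tends to zero. Let $R(\kappa,s,k)$ be the supremum of this quantity over all such $f$ in all dimensions. Our main result is that there are absolute constants $c,C>0$ with
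$$1+c\,\Gamma\ \le\ R(\kappa,s,k)\ \le\ 1+C\,\Gamma,\qquad \Gamma\triangleq\frac{\kappa^2s}{k+\kappa}, \tag{3}$$
for all $\kappa\ge5$ and $1\le s\le k$. We do not optimize the constants, and those given by our proofs are far apart.

**Challenges and Contributions:** Three difficulties have to be overcome.

**(a)** The natural estimate for a single subproblem deteriorates like $s\rho^2/\mu$, so it becomes useless as the penalty grows. We combine it with an estimate of the cost of one doubling, which improves as $\rho$ grows. This proves the upper bound in Eq (3) for any number of inner iterations (Theorem 5).

**(b)** A lower bound above one must survive arbitrarily large $k/s$. We obtain it from a least squares problem whose Hessian is a rank-one perturbation of the identity (Proposition 6).

**(c)** A run that keeps the $k$ largest coordinates of the unconstrained minimizer has ratio at most $\kappa$. Larger ratios therefore require support exchanges, although every exchange lowers the penalty function. We construct a cascade of harmful exchanges that loses the full factor $\Gamma$ (Proposition 9).

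**Organization and Notations:** Section 2 reviews related work. Section 3 states the algorithm and proves the upper bound. Section 4 proves the lower bound. Section 5 discusses consequences, and Section 6 concludes. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_S$ for the indicator vector of $S$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We set $\mathrm{sign}(0)=0$ and $\varepsilon\triangleq\kappa^2s/k$. The letters $c,C$ denote positive absolute constants. We always normalize $\min f=0$.

**Table 1:** Bounds on the ratio in Eq (2), up to arbitrarily small additive errors.

| Method and Reference | Guarantee |
|---|---|
| thresholding the unconstrained minimizer | at most $\kappa$ |
| IHT (Jain et al., 2014) | at most $1$ if $k\ge32\kappa^2s$ |
| adaptive regularization (Axiotis and Sviridenko, 2021, 2022) | at most $1$ if $k\ge C\kappa s$ |
| MPEC-EPM (Yuan and Ghanem, 2016) | none stated |
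| MPEC-EPM without proximal terms [This paper] | $1+\Theta(\kappa^2s/(k+\kappa))$ for $\kappa\ge5$ |

## 2. Related Work

Three lines of work are relevant: **(i)** exact penalty methods, **(ii)** thresholding methods, and **(iii)** multi-stage methods.

**Exact penalty methods.** Minimizing $\mathcal J_\rho$ over $u$ leaves a penalty equal to the sum of the $n-k$ smallest magnitudes of $x$. **(a)** This penalty was also studied by Gotoh et al. (2018) and, as the trimmed lasso, by Bertsimas et al. (2017). Their difference-of-convex and alternating iterations are essentially the inner loop below. A related scheme is iterative support detection (Wang and Yin, 2010). **(b)** Amir et al. (2021) prove recovery guarantees for points with a small penalized objective. **(c)** Recent work treats exactness under weaker constraint qualifications (Pan et al., 2026) and convergence to directionally stationary points (Feng and Yuan, 2026; Greenstein and Hallak, 2026). We know of no earlier bound on Eq (2) for the output of this continuation method.

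**Thresholding methods.** **(a)** Jain et al. (2014) show that IHT matches the best $s$-sparse value with $k=O(\kappa^2s)$, where $\kappa$ may be a restricted condition number. Liu and Barber (2020) show that this order is necessary for IHT from worst-case starting points. **(b)** Other thresholding rules (Liu and Barber, 2020) and adaptive regularization (Axiotis and Sviridenko, 2021, 2022) need only $k=O(\kappa s)$. Lin et al. (2026) give conditional hardness results for improving the linear dependence on $\kappa$. Our lower bound is specific to one method, but it is unconditional and holds for every $k$.

**Multi-stage methods.** Zhang (2010) and Wang et al. (2014) analyze the local solutions reached by sequences of subproblems with separable nonconvex penalties. There the penalty parameter is fixed or decreasing, whereas here it increases until the constraint holds.

We borrow two standard tools from sparse estimation: counting active coordinates through the norm of the gradient (Bickel et al., 2009), and splitting a tail into sorted blocks (Candès et al., 2006). Building smooth hard instances by inf-convolution is also standard (Guzmán and Nemirovski, 2015).

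## 3. Exact Penalty Method

### 3.1 The Optimization Framework

> **Algorithm 1** MPEC-EPM without proximal terms
>
> (S.0) Choose $\rho_0>0$. Set $u=0$ and $j=0$.
>
> (S.1) Let $x$ minimize $\mathcal J_{\rho_j}(\cdot,u)$.
>
> (S.2) Let $S$ index the $k$ largest entries of $|x|$, with ties going to the smaller index. Set $u=\mathrm{sign}(x)_S$.
>
> (S.3) After $T_j\ge1$ passes through (S.1)–(S.2) with penalty $\rho_j$, set $\rho_{j+1}=2\rho_j$ and increase $j$ by one.
>
> (S.4) Return to (S.1).

Three remarks are in order.

**(a) Relation to the original method.** Step (S.2) minimizes $\mathcal J_\rho(x,\cdot)$ over $\mathcal U$. Hence this is Algorithm 1 of Yuan and Ghanem (2016) for Eq (1) with proximal constant zero, a choice they also mention. Proposition 11 shows that a positive proximal constant with a fixed number of inner iterations admits no guarantee.

**(b) The cap on the penalty.** The original method stops increasing $\rho$ at a Lipschitz constant of $f$. Strongly convex functions have no global Lipschitz constant, so we omit the cap. Our lower bounds are unaffected by a sufficiently large cap, because their iterates are eventually constant.

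**(c) Stages.** The passes with penalty $\rho_j$ form *stage $j$*, and $x_j$ denotes the last iterate of that stage. We do not assume that $x_j$ is stationary.

### 3.2 Theoretical Analysis

In this section $\kappa=L/\mu$, and we use one of two assumptions.

- **(A1)** $f$ is $\mu$-strongly convex and $L$-smooth.
- **(A2)** $f(x)=\frac12\|Mx-b\|^2+\text{const}$, and $\mu\|h\|^2\le\|Mh\|^2\le L\|h\|^2$ whenever $\|h\|_0\le3k$.

Let $D(x',x)\triangleq f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. We use the standard inequalities
$$\|\nabla f(x)_U\|^2\le2Lf(x),\qquad \|(\nabla f(x)-\nabla f(x'))_U\|^2\le2L\,D(x',x), \tag{4}$$
$$\tfrac\mu2\|x-x'\|^2\le D(x',x)\le\tfrac L2\|x-x'\|^2,\qquad \mu\|x-x'\|^2\le2\big(\sqrt{f(x)}+\sqrt{f(x')}\big)^2. \tag{5}$$
Under (A1) they hold for all $x,x'$ and all index sets $U$. Under (A2), Eq (4) holds for $|U|\le k$, and Eq (5) holds when $\|x-x'\|_0\le3k$.

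Fix a vector $x^*$ with support $I$, where $|I|\le s\le k$, and put
$$\Delta\triangleq f(x^*)+\rho_0\|x^*\|_1 .$$
Let $V_j$ be the optimal value of the first $x$-subproblem of stage $j$. Then $V_0\le\Delta$. Let $S_j$ and $u_j$ be the results of (S.2) at $x_j$, and define
$$y_j\triangleq x_j-(x_j)_{S_j},\quad \tau_j\triangleq\|y_j\|_\infty,\quad h_j\triangleq x_j-x^*,\quad p_j\triangleq-\nabla f(x_j),$$
$$\alpha_j\triangleq\#\{i:|(p_j)_i|\ge\rho_j\},\quad G_j\triangleq f(x_j)+\langle p_j,y_j\rangle,\quad D_j\triangleq D(x^*,x_j).$$

The first lemma gives the estimates for one stage.

**Lemma 1.** *Under (A1) or (A2), the following hold for every $j$.*

*(i) $f(x_j)\le G_j\le V_j$, $\ f(x_j)+\rho_j\|y_j\|_1\le V_j$, and $V_{j+1}\le2V_j$.*

*(ii) $\|y_j\|_0\le\alpha_j$. If (A1) holds or $\alpha_j\le k$, then $V_{j+1}\le G_j+\frac L2\alpha_j\tau_j^2$.*

*(iii) $G_j+D_j\le\Delta+\sqrt{8s}\,\rho_j\|h_j\|$.*

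**Proof.** We drop the index $j$ where no confusion arises. Let $\bar u$ be the vector used to compute $x$. Optimality gives $p=\rho(\xi-\bar u)$ for some $\xi\in\partial\|x\|_1$. Hence $|p_i|\le2\rho$ and $p_ix_i=\rho(|x_i|-\bar u_ix_i)\ge0$ for all $i$.

(i) The penalty function does not increase within a stage. Therefore $f(x)+\langle p,x\rangle=\mathcal J_\rho(x,\bar u)\le V_j$ and $f(x)+\rho\|y\|_1=\mathcal J_\rho(x,u_j)\le V_j$. These give the first two claims. Since $f\ge0$, we also have $V_{j+1}\le\mathcal J_{2\rho}(x,u_j)\le2V_j$.

(ii) If $y\ne0$, then $x$ has $k+\|y\|_0$ nonzero entries. At most $k$ of them lie in the support of $\bar u$, and the others have $|p_i|=\rho$. So $\|y\|_0\le\alpha$. By Eq (5),
$$V_{j+1}\le\mathcal J_{2\rho}(x-y,u_j)=f(x-y)\le G+\tfrac L2\|y\|^2\le G+\tfrac L2\alpha\tau^2 .$$

(iii) By definition, $G+D=f(x^*)+\langle p,x^*\rangle-\langle p,x_S\rangle$. Substituting $x^*=x_I-h_I$ and using $p_ix_i\ge0$ gives
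$$G+D\le\Delta+2\rho\,(\|x_{I\setminus S}\|_1+\|h_I\|_1).$$
The set $S\setminus I$ is at least as large as $I\setminus S$. On it, $x$ equals $h$ and its entries are at least as large in magnitude as those on $I\setminus S$. So $\|x_{I\setminus S}\|_1\le\sqrt s\,\|h_{S\setminus I}\|$. The bracket is therefore at most $\sqrt{2s}\,\|h\|$. ∎

If $\Delta=0$, then every $V_j$ is zero and all bounds below are immediate. We therefore assume $\Delta>0$.

The next lemma bounds the penalty that $u_j$ charges to $x^*$. Put
$$W_j\triangleq\|x^*\|_1-\langle u_j,x^*\rangle,\qquad d_j\triangleq\#\{i\in I:(u_j)_i\ne\mathrm{sign}(x_i^*)\}\le s .$$

**Lemma 2.** *$V_{j+1}\le\Delta+\rho_{j+1}W_j$ and $W_j\le\sqrt{5d_j}\,\|(h_j)_{I\cup S_j}\|$.*

**Proof.** The first claim follows by evaluating the subproblem at $x^*$.

For the second, note that $u_j$ has at most $k-|I|+d_j$ nonzero entries outside $I$. Replace $u_j$ by $\mathrm{sign}(x^*)$ on $I$, and set at most $d_j$ other entries to zero, to obtain $\sigma\in\mathcal U$. Then $u_j-\sigma$ is supported on $I\cup S_j$, and $\|u_j-\sigma\|^2\le4d_j+d_j$. Since $\langle\sigma,x_j\rangle\le\langle u_j,x_j\rangle$, we get
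$$W_j=\langle\sigma-u_j,x^*\rangle\le\langle u_j-\sigma,h_j\rangle .$$
The Cauchy–Schwarz inequality completes the proof. ∎

We first prove a bound that has the right order when $\varepsilon$ is not small.

**Proposition 3.** *Under (A1), $V_j\le C\min\{1+\varepsilon,\kappa s\}\,\Delta$ for all $j$.*

**Proof.** Let $l$ be the first index with $V_l>2\Delta$. If there is none, we are done. Otherwise $l\ge1$, and we write $r=\rho_l$. Lemma 1(i) and Eq (5) give
$$\|h_{l-1}\|^2\le\frac{12\Delta}\mu,\qquad\text{and}\qquad V_j\le4\Delta\,2^{j-l},\quad \|h_j\|^2\le\frac{18\Delta}{\mu}2^{j-l}\quad(j\ge l). \tag{6}$$
Write $W=W_{l-1}$ and $d=d_{l-1}$. Lemma 2 gives $rW>\Delta$ and $W^2\le60d\Delta/\mu$. Hence
$$s\ge d>2\nu,\qquad\text{where }\ \nu\triangleq\frac{\mu\Delta}{120r^2}. \tag{7}$$

(i) We first show that, for $j\ge l$,
$$\tau_j^2\le C\,\frac sk\,\frac{r^2}{\mu^2}\,2^{j-l}. \tag{8}$$
At least $k+1$ entries of $|x_j|$ are at least $\tau_j$. If $k\ge2s$, at least $k/2$ of them lie outside $I$. Then $\tau_j^2\le2\|h_j\|^2/k$, and Eq (8) follows from Eqs (6) and (7).

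Now let $k<2s$, and put $\theta=120r/\mu$. Each index counted by $d$ contributes at least $|x_i^*|$ to $W$. So the number of these indices with $|x_i^*|>\theta$ is at most
$$W/\theta<\mu W^2/(120\Delta)\le d/2 .$$
Thus more than $\nu$ indices of $I$ have $|x_i^*|\le\theta$, and fewer than $k-\nu$ entries of $|x^*|$ exceed $\theta$. Among the $k+1$ largest entries of $|x_j|$, more than $\nu$ therefore have $|x_i^*|\le\theta$. It follows that
$$\tau_j\le\theta+\|h_j\|/\sqrt\nu\le167\,(r/\mu)\,2^{(j-l)/2}.$$
Since $s/k>1/2$, this proves Eq (8).

(ii) By Eq (4), $\alpha_j\rho_j^2\le2LV_j$. Lemma 1(ii) then gives $V_{j+1}\le V_j(1+L^2\tau_j^2/\rho_j^2)$. With Eq (8) and Lemma 1(i),
$$V_{j+1}\le V_j\min\{2,\ 1+C\varepsilon\,2^{-(j-l)}\}\qquad(j\ge l).$$
The factors with $2^{j-l}<C\varepsilon$ have product at most $\max\{1,2C\varepsilon\}$. The remaining factors have product at most $\prod_{i\ge0}(1+2^{-i})<5$. This proves the bound of order $(1+\varepsilon)\Delta$.

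(iii) If $\rho_j^2>2LV_j$, then $\alpha_j=0$ and $V_{j+1}\le V_j$. So an increase at a step $j\ge l$ requires $\rho_j^2\le2LV_j\le8L\Delta\rho_j/r$. In that case Eqs (6) and (7) give
$$V_{j+1}\le8\Delta\rho_j/r\le64L\Delta^2/r^2\le3840\,\kappa s\,\Delta .$$
This proves the bound of order $\kappa s\Delta$. ∎

When $\varepsilon$ is small, we need the losses of all stages to add up to $O(\varepsilon\Delta)$. The key fact is that a stage can end badly only if its gradient is close to $\nabla f(x^*)$. The losses can then be charged to the entries of this one fixed vector.

**Proposition 4.** *Assume (A1) or (A2), and $\varepsilon\le2^{-16}$. Then $G_j\le(1+2^{16}\varepsilon)\Delta$ for all sufficiently large $j$.*

**Proof.** Put $\omega_j\triangleq s\rho_j^2/(\mu\Delta)$, so that $\omega_{j+1}=4\omega_j$. Let $l$ be the first index with $\omega_l\ge32\varepsilon$. If $l\ge1$, then $\omega_l<128\varepsilon$.

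(i) *Early stages.* We show by induction that $V_j\le2\Delta$ for $j\le l$. This holds for $j=0$. Suppose that $V_j\le2\Delta$ and $j<l$. We claim that
$$\sqrt\mu\,\|(h_j)_{I\cup S_j}\|\le\sqrt{12\Delta}+\sqrt{L/k}\,\|y_j\|_1 . \tag{9}$$
Under (A1) this follows from Eq (5).

Under (A2), split the complement of $S_j$ into successive blocks $Y_1,Y_2,\dots$ of size $k$, in decreasing order of $|x_j|$; the last block may be shorter. Put $U=I\cup S_j\cup Y_1$. Then $|U|\le3k$, and $h_j=x_j$ outside $U$. Hence
$$\sqrt\mu\,\|(h_j)_U\|\le\|Mh_j\|+\sqrt L\sum_{i\ge2}\|(x_j)_{Y_i}\|.$$
Here $\|Mh_j\|\le\sqrt{2f(x_j)}+\sqrt{2f(x^*)}\le\sqrt{12\Delta}$ and $\|(x_j)_{Y_i}\|\le\|(x_j)_{Y_{i-1}}\|_1/\sqrt k$. This proves Eq (9).

By Lemma 1(i), $\|y_j\|_1\le4\Delta/\rho_{j+1}$. Lemma 2 now yields
$$V_{j+1}\le\Delta\big(1+\sqrt{60\,\omega_{j+1}}+4\sqrt{5\kappa s/k}\big)\le\Delta(1+97\sqrt\varepsilon)\le2\Delta .$$

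(ii) *One late stage.* Let $j\ge l$ and suppose that $f(x_j)\le2\Delta$. Eq (4) gives $\min\{\alpha_j,k\}\le4\kappa s/\omega_j$. The right side is less than $k$, so
$$\alpha_j\le4\kappa s/\omega_j\le k/(8\kappa). \tag{10}$$
Thus $h_j$ is $3k$-sparse and Eq (5) applies. Since $\sqrt{8s}\,\rho_j\|h_j\|\le\frac\mu4\|h_j\|^2+8\omega_j\Delta$, Lemma 1(iii) gives
$$G_j+D_j/2\le(1+8\omega_j)\Delta . \tag{11}$$
As $k\ge2s$, we have $\tau_j^2\le2\|h_j\|^2/k$. Lemma 1 and Eq (10) then give
$$G_{j+1}\le G_j+\frac Lk\,\alpha_j\|h_j\|^2\le G_j+D_j/4 . \tag{12}$$
If $D_j\ge32\omega_j\Delta$, then Eqs (11) and (12) imply $G_{j+1}\le\Delta$.

Suppose instead that $D_j<32\omega_j\Delta$. By Eq (5), $\mu\|h_j\|^2\le\min\{64\omega_j,12\}\Delta$. Define
$$\beta_j\triangleq\#\{i:|\nabla_if(x^*)|\ge\rho_j/2\}.$$
At an index counted by $\alpha_j$ but not by $\beta_j$, the gradients at $x_j$ and $x^*$ differ by more than $\rho_j/2$. By Eq (4), there are at most $8LD_j/\rho_j^2\le256\kappa s$ such indices. Together with Eq (10), this gives $\alpha_j\le\beta_j+\kappa s\min\{256,4/\omega_j\}$.

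Inserting these bounds into Eq (12), we obtain in both cases
$$G_{j+1}\le\max\{G_j,\Delta\}+\Big(\frac{64\kappa}k\,\beta_j\omega_j+2^{14}\varepsilon\min\{\omega_j,\omega_j^{-1}\}\Big)\Delta . \tag{13}$$

(iii) *Summation.* Eq (4) gives $\min\{\beta_l,k\}\le8\kappa s/\omega_l<k$. So the entries of $\nabla f(x^*)$ counted by $\beta_l$ have squared norm at most $2L\Delta$. An entry of size $g$ is counted by $\beta_j$ only while $\rho_j\le2g$, so it contributes at most $\frac{16}3g^2$ to $\sum_{j\ge l}\beta_j\rho_j^2$. Hence
$$\sum_{j\ge l}\beta_j\omega_j\le11\kappa s .$$
Also $\sum_j\min\{\omega_j,\omega_j^{-1}\}\le3$. The increments in Eq (13) therefore sum to at most $(704+3\cdot2^{14})\varepsilon\Delta$.

By (i), $f(x_l)\le2\Delta$. Moreover $G_l\le(1+1024\varepsilon)\Delta$, by Eq (11) if $l\ge1$ and by $V_0\le\Delta$ if $l=0$. Induction with Eq (13) now gives $f(x_j)\le G_j\le(1+2^{16}\varepsilon)\Delta\le2\Delta$ for all $j\ge l$. ∎

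**Theorem 5. Global Guarantee for MPEC-EPM.** *Let $1\le s\le k$. Assume either (A1), or (A2) together with $k\ge2^{16}\kappa^2s$. Let $\rho_0>0$ and $T_j\ge1$ be arbitrary, and let $x^*$ be $s$-sparse. Then, for all sufficiently large $j$, the iterate $x_j$ of Algorithm 1 is $k$-sparse and*
$$f(x_j)\le(1+C\,\Gamma)\,\big(f(x^*)+\rho_0\|x^*\|_1\big).$$

**Proof.** We have $\min\{\varepsilon,\kappa s\}\le2\Gamma$. If $\varepsilon\le2^{-16}$, then $\varepsilon\le2\Gamma$ and Proposition 4 gives the bound. Otherwise $\Gamma\ge2^{-17}$, and Proposition 3 gives the bound after $C$ is enlarged.

Since $f(x_j)$ is bounded, Eq (4) shows that $\|p_j\|_\infty$ is bounded. So $\alpha_j=0$ for large $j$, and then $y_j=0$ by Lemma 1(ii). ∎

## 4. Worst-Case Instances

This section shows that Theorem 5 has the right order, and that slower continuation does not improve it. Call a schedule *admissible* if the penalty tends to infinity and the penalties $\rho,\rho'$ of consecutive passes satisfy $\rho\le\rho'\le2\rho$. Every schedule of Algorithm 1 is admissible.

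In each instance below, the minimizer $z$ of $f$ is nonnegative, and its $k$-th largest entry strictly exceeds the next one. The first iterate tends to $z$ as $\rho_0\to0$. So, for small $\rho_0$, the first pass sets $u$ to the indicator of the $k$ largest entries of $z$. Any prescribed $\rho_0$ becomes small enough after $f$ is multiplied by a large constant, which changes neither $\kappa$ nor the ratio.

### 4.1 A Least Squares Instance

**Proposition 6.** *For $\kappa\ge5$ and $1\le s\le k$, there is a convex quadratic $f$ with condition number at most $\kappa$ that has the following property. For every admissible schedule with sufficiently small $\rho_0$, the final ratio is at least $1+\min\{1,\varepsilon\}/450$.*

**Proof.** Let $r=\min\{(\kappa-3)/2,\sqrt{k/s}\}\ge1$ and $a=\lceil8k/r\rceil\le9k/r$. Split the coordinates into groups $B,Q,I$ of sizes $k,a,s$. Put
$$z=2\cdot\mathbf 1_B+\mathbf 1_Q,\qquad g=(r+1)\mathbf 1_{Q\cup I},\qquad v=g-z .$$
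Then $\langle v,z\rangle=ra-4k\ge\max\{4k,ra/2\}$. Use the symmetric rank-one formula to define
$$H=\mathrm{Id}+\frac{vv^T}{\langle v,z\rangle},\qquad f(x)=\tfrac12(x-z)^TH(x-z),$$
so that $Hz=g$. Since $(r+1)^2s\le4k$, we have $\|v\|^2\le8k+r^2a$. The eigenvalues of $H$ therefore lie in $[1,3+2r]\subseteq[1,\kappa]$.

For $u=\mathbf 1_B$ and $\rho<r+1$, the subproblem is solved by $x=(1-\frac\rho{r+1})z$. Indeed, $x\ge0$ and $-\nabla f(x)=\rho(\mathbf 1-u)$. So $B$ is selected again. For $\rho\ge r+1$ and $u\in\{\mathbf 1_B,0\}$, the solution is $x=0$, because $\|u+g/\rho\|_\infty\le1$. The final value is $f(0)=(r+1)a/2$.

On the other hand, $\mathbf 1_I^TH\mathbf 1_I\le2s$. Minimizing along the $s$-sparse direction $\mathbf 1_I$ therefore lowers $f(0)$ by at least
$$\frac{\langle g,\mathbf 1_I\rangle^2}{4s}=\frac{(r+1)s}{2a}\,f(0)\ge\frac{r^2s}{18k}\,f(0).$$
The claim follows from $r\ge\min\{\kappa/5,\sqrt{k/s}\}$. ∎

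### 4.2 A Cascade of Support Exchanges

We now make the method exchange groups of coordinates in succession. Each exchange slightly lowers the $\ell_1$ mass outside the selected set, which is what the penalty rewards. But it also concentrates that mass on four times fewer coordinates, which makes the mass about four times more expensive to remove at the end.

Let $\kappa\ge5$, $K=\kappa-1$, $\gamma=2^{-8}$ and $a=\lceil2^{24}k/K\rceil$. Throughout this subsection we assume
$$4a\le\sqrt{sk}. \tag{14}$$
Let $N\ge1$ be the largest integer with $4^Na\le\sqrt{sk}$. For $0\le t\le N$ define
$$a_t=4^{N-t}a,\qquad m_t=1/a_t,\qquad \gamma_t=2^{t-N}\gamma,\qquad \phi_t=\gamma_tm_t,\qquad E_t=km_t^2 .$$
Then $\phi_{t+1}=8\phi_t$ and $E_{t+1}=16E_t$, and
$$s/4\le\sqrt{sk}/4<a_0\le k,\qquad K\gamma_t^2a_t\ge256k . \tag{15}$$

Split the coordinates into the following groups, each consisting of consecutive indices:

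- $Q_0,\dots,Q_N$ and $F_1,\dots,F_N$, with $|Q_i|=|F_i|=a_i$;
- $B$, of size $k-\sum_{i\ge1}a_i\ge2k/3$;
- $Z$, of size $\lceil s/2\rceil$.

The dimension satisfies $n\le4k$. Define vectors $w_0,\dots,w_N$ that are constant on each group, with the following values.

| Group | Value of $w_t$ |
|---|---|
| $B$ | $2m_t$ |
| $Z$ | $\gamma_t/\max\{a_t,s\}$ |
| $Q_i$ | $2m_i$ if $t<i$; $\ (1-8\gamma_i)m_i$ if $t=i$; $\ \phi_i$ if $t>i$ |
| $F_i$ | $0$ if $t<i-1$; $\ \phi_{i-1}$ if $t=i-1$; $\ (1-7\gamma_i)m_i$ if $t=i$; $\ 2m_t$ if $t>i$ |

Every coordinate is monotone in $t$. It is nonincreasing on the groups $Q_i$ and nondecreasing on all others.

Let $x^*$ equal $16/(\gamma s)$ on $Z$, equal $2m_i$ on each $Q_i$ with $a_i\le s/4$, and vanish elsewhere. Such groups $Q_i$ exist only if $s\ge4$, and their total size is at most $s/3$. So $x^*$ is $s$-sparse.

With $z=w_0$ and $P=\mathrm{conv}\{w_0,\dots,w_N,x^*\}$, the objective is
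$$f(x)\triangleq\min_{w\in P}\ \tfrac12\|w-z\|^2+\tfrac K2\|x-w\|^2 . \tag{16}$$
This is a Moreau envelope of a $1$-strongly convex function. It is therefore $K$-smooth and $\frac K{K+1}$-strongly convex, so its condition number is at most $\kappa$. Its minimum is $f(z)=0$.

We will show that the method selects, in order, the $k$-element sets
$$S^t\triangleq B\cup F_1\cup\dots\cup F_t\cup Q_{t+1}\cup\dots\cup Q_N,\qquad t=0,\dots,N .$$
The $k$ largest entries of $z$ lie on $S^0$.

For $u=\mathbf 1_{S^t}$, step (S.1) is a joint minimization over $x$ and $w\in P$. Since $w\ge0$, the best $x$ for a given $w$ is
$$x=w-p/K,\qquad p_i=\begin{cases}0,&i\in S^t,\\ \min\{\rho,Kw_i\},&i\notin S^t.\end{cases} \tag{17}$$
What remains is a strongly convex differentiable function $\Psi(w)$ on $P$, with $\nabla\Psi(w)=w-z+p$.

Call a pair $(t,\rho)$ *regular* if it satisfies both of the following conditions:
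$$E_t\le4\gamma\rho\ \ \text{ when } t\ge1,\qquad\qquad \rho\le K\phi_t\ \ \text{ when } t<N .$$
The next lemma solves the subproblem at every regular pair.

**Lemma 7.** *Let $(t,\rho)$ be regular, and let $w$ minimize $\Psi$ over $P$. If $t=N$, then $w=w_N$. If $t<N$, then $w=w_t+\lambda(w_{t+1}-w_t)$ for some $\lambda\in[0,1]$, and:*

*(i) if $\lambda>1/2$, then $E_{t+1}\le4\gamma\rho$;*

*(ii) if $\rho>K\phi_t/2$, then $\lambda=1$.*

**Proof.** If $t=N$, put $w=w_N$. If $t<N$, put $d=w_{t+1}-w_t$, and let $w=w_t+\lambda d$ minimize $\Psi$ on the segment $0\le\lambda\le1$. We first prove (i) and (ii) for this point. We then show that it minimizes $\Psi$ on all of $P$. In both cases the table gives $\|w-z\|_\infty\le8m_t$.

*The segment.* Let $t<N$. The values of $w$ on $Q_t$ and $F_{t+1}$ are at least $\phi_t$, so $p=\rho$ there. These two groups contribute
$$\rho(9\gamma_t-1)+\rho(1-14\gamma_t-\gamma_t/4)=-\tfrac{21}4\gamma_t\rho$$
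to $\langle p,d\rangle$. The only other groups outside $S^t$ on which $d\ne0$ are $Z$ and, if it exists, $F_{t+2}$. Together they contribute between $0$ and $\frac52\gamma_t\rho$. Hence
$$-6\gamma_t\rho\le\langle p,d\rangle\le-2\gamma_t\rho . \tag{18}$$

If $\lambda>0$, then $\langle\nabla\Psi(w),d\rangle\le0$. Monotonicity of the coordinates gives $\langle w_t-z,d\rangle\ge0$, and therefore
$$\lambda\|d\|^2\le6\gamma_t\rho . \tag{19}$$
This also holds when $\lambda=0$. The group $B$ alone gives $\|d\|^2\ge24E_t$. So $\lambda>1/2$ implies $E_{t+1}\le8\gamma_t\rho\le4\gamma\rho$, which is (i).

If $\lambda<1$, then $\langle\nabla\Psi(w),d\rangle\ge0$. Since $\|d\|_\infty\le8m_t$ and $n\le4k$, Eq (18) gives $2\gamma_t\rho\le256E_t$. By Eq (15), this implies $\rho\le K\phi_t/2$, which proves (ii).

*Later vertices.* Let $t<N$ and $i\ge t+1$. Monotonicity gives $\langle w-z,w_i-w_{t+1}\rangle\ge0$. Also $w_i\ge w_{t+1}$ outside $S^t$, so $\langle p,w_i-w_{t+1}\rangle\ge0$. Optimality on the segment gives $\langle\nabla\Psi(w),w_{t+1}-w\rangle\ge0$. Adding the three inequalities yields $\langle\nabla\Psi(w),w_i-w\rangle\ge0$.

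*Earlier vertices and $x^*$.* Now let $t\le N$ and $v\in\{w_0,\dots,w_{t-1},x^*\}$. We have $\langle\nabla\Psi(w),w_t-w\rangle\ge0$. It therefore suffices to prove
$$\langle p,v-w_t\rangle\ge q\qquad\text{and}\qquad\langle w-z,v-w_t\rangle\ge-q, \tag{20}$$
where $q$ is the value of $p$ on $Q_t$.

For $t<N$ we have $q=\rho$. For $t=N$ we have $q=\min\{\rho,K(1-8\gamma)m_N\}$. In both cases $0\le p\le q$. For $t\ge1$, regularity and Eq (15) give $E_t\le4\gamma q$.

The $\ell_1$ mass of $w_t$ outside $S^t$ is at most
$$(1-8\gamma_t)+\sum_{i<t}\gamma_i+\gamma_t/4+\gamma_t\le1,$$
so $\langle p,w_t\rangle\le q$. If $v$ is an earlier vertex, or if $v=x^*$ and $a_t\le s/4$, then $v$ has mass $2$ on $Q_t$. In the remaining case $v=x^*$ and $a_t>s/4$. Then $w\ge\phi_t/4$ on $Z$, so $p\ge\gamma q/4$ there, and $x^*$ has mass at least $8/\gamma$ on $Z$. In all cases $\langle p,v\rangle\ge2q$. This proves the first inequality in Eq (20).

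For the second inequality, suppose first that $t\ge1$. We bound the product $(w-z)_i(v-w_t)_i$ on each type of group.

- On the nondecreasing groups, $0\le w-z\le8m_t$ and $v-w_t\ge-2m_t$.
- On $Q_0,\dots,Q_t$, we have $-8m_t\le w-z\le0$ and $v-w_t\le2m_t$.
- On $Q_{t+1},\dots,Q_N$, both factors are nonpositive.

Each product is thus at least $-16m_t^2$. Their sum is at least $-64E_t\ge-256\gamma q=-q$.

Finally let $t=0$, so that $v=x^*$ and $w-z=\lambda d$. On $B$ and $F_1$ we have $x^*=0$ and $0\le z\le d$. On all other groups $d_i(x^*-z)_i\ge0$. By Eq (19),
$$\langle w-z,x^*-z\rangle\ge-\lambda\|d\|^2\ge-6\gamma_0\rho\ge-q .$$
So $\langle\nabla\Psi(w),v-w\rangle\ge0$ for every generator $v$ of $P$, and $w$ minimizes $\Psi$ on $P$. ∎

We can now follow the whole run.

**Lemma 8.** *For the objective in Eq (16), every admissible schedule with sufficiently small $\rho_0$ produces iterates that eventually equal $\hat x\triangleq(w_N)_{S^N}$.*

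**Proof.** We show by induction that every pass after the first uses $u=\mathbf 1_{S^t}$ at a regular pair $(t,\rho)$. For small $\rho_0$, this holds for the second pass with $t=0$.

Suppose that it holds with $t<N$. The table shows that both $w_t$ and $w_{t+1}$ have the following two properties.

- Every entry on $S^t\setminus Q_{t+1}$ strictly exceeds every entry outside $S^t$.
- The entries on $Q_{t+1}$ strictly exceed every entry outside $S^t\cup F_{t+1}$.

By Lemma 7 these properties pass to $w$, and by Eq (17) they pass to $x$. The groups $Q_{t+1}$ and $F_{t+1}$ have equal size, and a tie between them goes entirely to one group. Hence (S.2) returns $\mathbf 1_{S^t}$ or $\mathbf 1_{S^{t+1}}$.

If $\lambda\le1/2$, then $x<m_{t+1}$ on $F_{t+1}$ and $x>m_{t+1}$ on $Q_{t+1}$. So selecting $S^{t+1}$ requires $\lambda>1/2$, and then $E_{t+1}\le4\gamma\rho$ by Lemma 7(i). The next penalty is at most $2K\phi_t\le K\phi_{t+1}$. The next pair is therefore regular.

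If $\rho>K\phi_t/2$, then $\lambda=1$ by Lemma 7(ii). The value of $x$ on $F_{t+1}$ then exceeds its value on $Q_{t+1}$ by $\phi_{t+1}-\rho/K>0$. So selecting $S^t$ again requires $\rho\le K\phi_t/2$, and the next pair is regular in this case too.

Since $\rho\to\infty$, regularity forces the run to reach $t=N$. From then on $w=w_N$. Its entries on $S^N$ strictly exceed all others, so $S^N$ is always selected and the pair stays regular. By Eq (17), $x=\hat x$ once $\rho\ge Km_N$. ∎

**Proposition 9.** *Under Eq (14), the point $\hat x$ has ratio at least $2^{-51}\Gamma$.*

**Proof.** The pair $(\hat x,w_N)$ solves the joint subproblem for large $\rho$. Hence $w_N$ attains the minimum in Eq (16) at $\hat x$. The group $Q_N$ alone gives
$$f(\hat x)\ge\tfrac K2\,a\,(1-8\gamma)^2m_N^2\ge\frac K{4a}.$$

Since $x^*\in P$, we have $f(x^*)\le\frac12\|x^*-z\|^2$. By Eq (15), the nonzero contributions to $\|x^*-z\|^2$ are bounded as follows:

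- $B$ contributes at most $4km_0^2\le64/s$;
- the groups $Q_i$ with $a_i>s/4$ contribute $\sum4m_i\le22/s$;
- $F_1$ contributes at most $m_0\le4/s$;
- $Z$ contributes at most $256/(\gamma^2s)=2^{24}/s$.

Hence $f(x^*)\le2^{24}/s$. Since $a\le2^{24}(k+K)/K$, we obtain
$$\frac{f(\hat x)}{f(x^*)}\ge2^{-50}\,\frac{K^2s}{k+K}\ge2^{-51}\,\Gamma .\qquad∎$$

### 4.3 The Matching Lower Bound

**Theorem 10. Sharpness of the Guarantee.** *For all $\kappa\ge5$ and $1\le s\le k$, there is a smooth strongly convex $f$ with condition number at most $\kappa$ that has the following property. For every admissible schedule with sufficiently small $\rho_0$, the iterates of (S.1)–(S.2) are eventually constant, and their ratio in Eq (2) is at least $1+c\,\Gamma$.*

**Proof.** If $\Gamma\le2^{57}$, Proposition 6 suffices, because $\min\{1,\varepsilon\}\ge2^{-57}\Gamma$. So let $\Gamma>2^{57}$. It is then enough to find an instance with ratio at least $2^{-56}\Gamma$. Under Eq (14), Lemma 8 and Proposition 9 provide one.

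Suppose that Eq (14) fails, so that $\sqrt{sk}<2^{26}(k+K)/K$. If $k\ge K$, this gives $K^2s/k<2^{54}$ and hence $\Gamma<2^{55}$, a contradiction. Therefore $k<K$ and $sk<2^{54}$. In this case take $n=k+1$ and
$$f(x)=\tfrac12\sum_{i\le k}(x_i-2)^2+\tfrac\kappa2(x_{k+1}-1)^2 .$$
The method always selects the first $k$ coordinates and ends with value $\kappa/2$. The last unit vector has value $2k$. The ratio is at least $\kappa/(4k)\ge2^{-56}\kappa s\ge2^{-56}\Gamma$. ∎

Theorems 5 and 10 together prove Eq (3).

## 5. On MPEC Continuation

**MPEC-EPM vs. IHT.** For $k\ge32\kappa^2s$, IHT matches the best $s$-sparse value on every instance (Jain et al., 2014). On the least squares instance of Proposition 6, Algorithm 1 stays strictly above that value, however large $k$ is. The empirical advantage over IHT therefore cannot hold for all inputs. Moreover, for large $\kappa$, Eq (3) shows that a bounded ratio requires $k=\Omega(\kappa^2s)$. So the method does not reach the linear dependence on $\kappa$ of the best thresholding algorithms.

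**MPEC-EPM vs. its convex initialization.** As $\rho_0\to0$, the first iterate tends to the minimizer $z$ of $f$. Keeping the $k$ largest entries of $z$ gives a value at most $\frac L2\|z-x^*\|^2\le\kappa f(x^*)$. For $k=s\ge\kappa$, Eq (3) gives $R=\Theta(\kappa^2)$. The continuation can therefore end a factor $\Omega(\kappa)$ worse than simply rounding its starting point.

**General linear maps.** Yuan and Ghanem allow the constraint $\|Ax\|_0\le k$ with $A$ of full row rank. Without proximal terms, the vectors $Ax$ produced by their method are the iterates of Algorithm 1 for $\tilde f(y)=\min\{f(x):Ax=y\}$. The conjugate of $\tilde f$ is $f^*(A^T\cdot)$. Under (A1), Theorem 5 therefore applies to $\tilde f$, with $\kappa$ replaced by $\kappa\,\sigma_{\max}(A)^2/\sigma_{\min}(A)^2$.

**Proximal terms.** The original method adds $\frac\eta2\|x-x^{\rm old}\|^2$ and $\frac\eta2\|u-u^{\rm old}\|^2$ to the two subproblems, and doubles $\rho$ every $T$ passes. The next result shows that Theorem 5 fails for this version.

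**Proposition 11.** *Fix $\eta>0$ and $T\ge1$. There is a quadratic $f$ with $\kappa=1$ and a nonzero $1$-sparse minimizer that has the following property. For $k=1$ and every $\rho_0>0$, the proximal iterates started at $x=u=0$, with no cap on $\rho$, eventually satisfy $x=0$.*

**Proof.** Take $f(x)=\frac12\|x-(\zeta,0)\|^2$ with $\zeta>0$ and $8T(1+\eta)\zeta^2\le\eta$. The second coordinates of $x$ and $u$ remain zero. The first coordinates obey
$$x^+=\frac{\max\{0,\ \zeta+\eta x-\rho(1-u)\}}{1+\eta}\in[0,\zeta],\qquad u^+=\min\{1,\ u+\rho x^+/\eta\}.$$
While $u\le1/2$, we have $x^+=0$ whenever $\rho\ge2(1+\eta)\zeta$. The penalties of all earlier passes sum to at most $4T(1+\eta)\zeta$. So $u$ never exceeds $4T(1+\eta)\zeta^2/\eta\le1/2$, and $x$ is eventually zero. ∎

## 6. Conclusions

We studied the MPEC exact penalty method without proximal terms and with a vanishing initial penalty. On smooth strongly convex objectives with $\kappa\ge5$, its worst-case ratio is $1+\Theta(\kappa^2s/(k+\kappa))$. Its stationarity guarantee can thus be strengthened to a global one, and neither more inner iterations nor slower continuation improves the order.

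Two questions remain. Our cascade uses a piecewise quadratic objective, and we do not know whether quadratics attain the same order when $\Gamma$ is large. We have also not analyzed the alternating direction method of Yuan and Ghanem, whose coordinatewise multipliers may obey a different law.
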